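\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\rN}{\mathcal{N}}
\newcommand{\emax}{\lambda_{\max}}
\newcommand{\emin}{\lambda_{\min}}
\newcommand{\R}[1]{\mathbb{R}^{#1}}

\begin{document}

\title{A Short Proof of Consistency for\\ Targeted Principal Components Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Ekvall's consistency theorem for targeted principal
components regression, with the number of predictors allowed to grow. The proof
compares the pseudo-likelihood at the estimator with its value at a rescaled true
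parameter. It needs no uniform law of large numbers, no preliminary bounds on the
estimator, and no Hessians. It also removes one of the theorem's three conditions
and gives a deterministic error bound that does not depend on the dimension. The
original claim that an exact minimizer exists can fail when a spike vanishes
asymptotically, as we show by example; we prove it when the smallest spike exceeds
the error bound, and with no condition on the spikes once certain limit points are
added to the parameter set. Given the error bound, the asymptotic distribution
follows from a Taylor expansion.
\end{abstract}

\section{Introduction}

Principal components regression replaces $p$ predictors by $k < p$ linear
combinations before regressing $r$ responses on them. Because the responses have
no say in the choice of combinations, useful directions can be lost
\citep[e.g.][]{Jolliffe1982}. Targeted principal components regression, introduced
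by \citet{Ekvall2020}, instead estimates the combinations and the regression
together. The estimator is defined by a non-convex problem, and the main theorem
about it says it is consistent, even when $p$ grows with the number of observations
$n$. Our purpose is to show this follows from one elementary inequality.

To set up the problem, let $Z_i = [Y_i^\tsp, X_i^\tsp]^\tsp \in \R{r + p}$
$(i = 1, \dots, n)$ hold the responses and predictors. The parameter
$\theta = (\beta, \Omega, \tau, \Psi)$ consists of a coefficient matrix
$\beta \in \R{p \times r}$, a positive definite error precision matrix
$\Omega \in \R{r \times r}$, a scalar $\tau > 0$, and a positive semi-definite
$\Psi \in \R{p \times p}$. The parameter set $\Theta$ is defined by two further
constraints: $\rank(\Psi) \leq k$, and the columns of $\beta$ belong to the column
space of $\Psi$. With $\Sigma_X = \tau I_p + \Psi$, the covariance matrix the model
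assigns to $Z_i$ is
\[
  \Sigma = \Sigma(\theta) = \begin{bmatrix} \Omega^{-1} + \beta^\tsp \Sigma_X \beta
  & \beta^\tsp \Sigma_X \\ \Sigma_X \beta & \Sigma_X \end{bmatrix}.
\]
An estimator $\hat{\theta}$ is a minimizer of
\begin{align}
  G_n(\theta) &= -\log \vert \Omega \vert + \log \vert \Sigma_X \vert
  + \frac{1}{n}\sum_{i = 1}^n \left\{(Y_i - \beta^\tsp X_i)^\tsp \Omega
  (Y_i - \beta^\tsp X_i) + X_i^\tsp \Sigma_X^{-1} X_i\right\} \notag \\
  &= \log \vert \Sigma \vert + \tr(\Sigma^{-1} S), \label{eq:Gn}
\end{align}
where $S = n^{-1}\sum_{i = 1}^n Z_i Z_i^\tsp$. The two expressions agree because
the map $(y, x) \mapsto (y - \beta^\tsp x, x)$ has determinant one and takes the
covariance matrix $\Sigma$ to $\diag(\Omega^{-1}, \Sigma_X)$.

To see the idea of the proof, write $\Sigma_* = \Sigma(\theta_*)$ for the
covariance matrix at the target $\theta_* \in \Theta$. The random part of a
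difference of two values of $G_n$ is the inner product of $S - \Sigma_*$ with a
difference of two precision matrices, and the latter is a multiple of the identity
plus a matrix of rank at most $r + 2k$. The low-rank part is harmless. The other
part produces a trace, which can be large when $p$ is. However, the model contains
every positive multiple of $\Sigma_*$, so we may compare the estimator with the
multiple that fits the data best. For that multiple the standardized noise has
trace exactly zero, and $p$ drops out of the argument.

The closest earlier proof, and the only one we know of for this estimator, is that
of \citet{Ekvall2020}. It bounds the estimator using a fixed-sample proposition,
proves uniform convergence of $G_n$ on bounded sets, and establishes quadratic
growth of the limit in each of the four components of $\theta$. The split into a
scalar and a low-rank part appears there, with the scalar part handled by an
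assumption. Our other ingredients also have precedents. In fixed dimension,
deriving consistency of normal-theory estimators from convergence of $S$ is
classical \citep{Gill1976, Shapiro1984}. Writing a likelihood difference as the
loss of \citet{James.Stein1961} plus a linear noise term is standard in growing
dimension \citep{Rothman.etal2008, Paul.Peng2009}, as is bounding such a term by
rank and spectral norm \citep{Negahban.Wainwright2011}. Scale invariance is known
to impose identities on fitted covariance matrices \citep{Dijkstra1990}. What we
add is to use that invariance on the point of comparison, and to let the resulting
inequality give boundedness, existence, and the rate at once.

\section{Asymptotic properties}
\subsection{Consistency}

Throughout, $p$ and $\theta_*$ may depend on $n$ unless otherwise stated, while
$r$ and $k$ are fixed. We take $k < p$, since for $k = p$ a multiple of $I_p$ can
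be moved from $\tau I_p$ to $\Psi$ and $\theta_*$ is not identified. References to
numbered results of \citet{Ekvall2020} are to the arXiv version. All proofs are
collected in Appendix \ref{app:techn}.

We write $\Vert \cdot \Vert$ for the spectral norm, $\lambda_j(\cdot)$ for the
$j$th largest eigenvalue (with $\lambda_0 = \infty$), and
$\Vert \theta \Vert_M = \max\{\Vert \beta \Vert, \Vert \Omega \Vert,
\vert \tau \vert, \Vert \Psi \Vert\}$. The constraint on $\beta$ is not preserved
by limits in which $\Psi$ loses rank. We therefore also consider the set
$\Theta_1 \supseteq \Theta$ obtained by replacing the two constraints defining
$\Theta$ by the single constraint $\rank([\beta, \Psi]) \leq k$. This enlargement
is used in the proofs of \citet{Ekvall2020} as well. A point of $\Theta_1$ with
$\rank(\Psi) = k$ belongs to $\Theta$.

\begin{theorem}\label{thm:cons}
  Suppose (i) $c^{-1} \leq \emin(\Sigma_*) \leq \emax(\Sigma_*) \leq c$ for a
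  constant $c$, and let
  \[
    \rho_n = 112\, c^5 (r + 2k) \Vert S - \Sigma_* \Vert.
  \]
  For every sample with $\rho_n \leq 1$,
  \begin{enumerate}
    \item[(a)] every minimizer $\hat{\theta}$ of $G_n$, over $\Theta$ or over
    $\Theta_1$, satisfies $\Vert \hat{\theta} - \theta_* \Vert_M \leq \rho_n$;
    \item[(b)] a minimizer over $\Theta_1$ exists;
    \item[(c)] a minimizer over $\Theta$ exists if $\lambda_k(\Psi_*) > \rho_n$.
  \end{enumerate}
  In particular, if also (ii) $\Vert S - \Sigma_* \Vert = o_p(1)$, then (a)--(c)
  hold with probability tending to one and
  $\Vert \hat{\theta} - \theta_* \Vert_M = o_p(1)$.
\end{theorem}

Theorem 2.2 of \citet{Ekvall2020} obtains consistency from (i), (ii), and the
further condition (iii) $\tr(S - \Sigma_*) = o_p(1)$. Theorem \ref{thm:cons} shows
(iii) can be deleted. As in the original, nothing is assumed about the distribution
or dependence of the observations. Any rate for $S$ passes to the estimator; for
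example, independent $\rN(0, \Sigma_*)$ observations with $p/n \to 0$ have
$\Vert S - \Sigma_* \Vert = O_p(\sqrt{p/n})$
\citep[Theorem 4.6.1]{Vershynin2018}, and the error of $\hat{\theta}$ is at most of
that order.

Under (i) and (ii), part (c) gives existence in $\Theta$ with probability tending
to one if $\Psi_*$ is fixed and of rank $k$, or more generally if
$\lambda_k(\Psi_*)$ is bounded away from zero. The original theorem asserts this
existence with no condition on $\lambda_k(\Psi_*)$. That is the one assertion of it
we do not prove, and the reason is that it is false, even for a correctly specified
normal model. Let $e_1$ be the first standard basis vector of $\R{p}$.

\begin{proposition}\label{prop:example}
  Let $r = k = 1$, let $p \geq 2$ be fixed or growing with $p^4/n \to 0$, and let
  $\theta_* = (e_1, 1, 1, e_1 e_1^\tsp / n)$. If the $Z_i$ are independent
  $\rN(0, \Sigma_*)$, then conditions (i)--(iii) hold, but the probability that
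  $G_n$ has a minimizer over $\Theta$ is at most $1/2 + o(1)$.
\end{proposition}

The failure concerns only whether the infimum is attained. By (a) and (b),
minimizing over $\Theta_1$ gives an estimator that exists with probability tending
to one and is consistent under (i) and (ii) alone.

\subsection{Asymptotic distribution}

Theorem \ref{thm:cons} also shortens the proof of the second limit theorem of
\citet[Theorem 2.4]{Ekvall2020}, which was obtained by verifying stochastic
equicontinuity and the other conditions of \citet{Geyer1994}. With the rate known,
it is enough to expand the first-order condition in local coordinates, as is usual
for covariance structures \citep[see e.g.][]{Shapiro1986}.

Identify the space of quadruples $(B, O, s, C) \in \R{p \times r} \times
\R{r \times r} \times \R{} \times \R{p \times p}$ having $O$ and $C$ symmetric with
$\R{d}$, using a basis orthonormal in the entrywise inner product. Let $V$ be the
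Hessian at $\theta_*$ of $G(\theta) = \log \vert \Sigma \vert +
\tr(\Sigma^{-1}\Sigma_*)$. Let $T$ be the tangent cone of $\Theta$ at $\theta_*$,
that is, the set of limits of $(\theta_j - \theta_*)/a_j$ with
$\theta_j \in \Theta$ and $a_j \downarrow 0$, and let $\mathcal{P}_{T(V)}(u)$
minimize $(u - v)^\tsp V (u - v)$ over $v \in T$. Finally, $W \sim \rN(0, I_d)$ and
a superscript $+$ indicates the Moore--Penrose inverse.

\begin{theorem}\label{thm:dist}
  Suppose $p$ and $\theta_* \in \Theta$ are fixed, $\rank(\Psi_*) = k$, and
  $\sqrt{n}(S - \Sigma_*)$ has a mean zero normal limit in distribution. Then
  (a) $\sqrt{n}\nabla G_n(\theta_*)$ converges in distribution to $H^{1/2}W$ for
  some covariance matrix $H$, and (b) $\sqrt{n}(\hat{\theta} - \theta_*)$ converges
  in distribution to
  \[
    \mathcal{P}_{T(V)}(V^+ H^{1/2} W) = J(J^\tsp V J)^{-1} J^\tsp H^{1/2} W,
  \]
  where the columns of $J$ are any basis of $T$, which is a linear space.
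\end{theorem}

The original theorem assumes $\mathbb{E}(Z_i Z_i^\tsp) = \Sigma_*$ and a central
limit theorem for the pairwise products of the elements of $X_i$ and
$Y_i - \beta_*^\tsp X_i$. This implies our condition on $S$, since $Z_i Z_i^\tsp$ is
a linear function of those products. The original has $V^{-1}$ where we have $V^+$;
the change is needed because $G$ is constant in the direction $(0, 0, 1, -I_p)$,
which makes $V$ singular. The following lemma supplies the local coordinates.

\begin{lemma}\label{lem:chart}
  If $\rank(\Psi_*) = k$, then near $\theta_*$ the set $\Theta$ is the graph of a
  smooth function. With $Q$ the orthogonal projection onto the null space of
  $\Psi_*$,
  \[
    T = \{(B, O, s, C) \in \R{d} : QCQ = 0,\ QB = QC\Psi_*^+\beta_*\}.
  \]
\end{lemma}

This corrects Theorem 2.6 of \citet{Ekvall2020}, in which the second constraint is
$QB = 0$: when the column space of $\Psi$ turns, $\beta$ turns with it. The
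difference matters for inference. For independent $\rN(0, \Sigma_*)$ observations
the information identity gives $H = 2V$, so the limit in Theorem \ref{thm:dist} has
covariance matrix $2J(J^\tsp V J)^{-1}J^\tsp$ and its support is all of $T$. If
$\beta_* \neq 0$, the limit of $\sqrt{n}Q(\hat{\beta} - \beta_*)$ is therefore not
zero, and the oracle property in Corollary 2.1 of that paper does not hold.

\section{Final remarks}

The bound on $\Sigma(\hat{\theta}) - \Sigma_*$ in our proof uses two features of
the model: it is closed under positive scaling, and each of its covariance matrices
differs from a multiple of the identity by a matrix of bounded rank. The argument
therefore applies to other restrictions of a spiked covariance model, such as zero
patterns in the loadings, provided they are preserved by scaling. We have not tried
to optimize the constant in $\rho_n$. Since it is explicit, consistency extends to
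growing $r$ and $k$ whenever $(r + 2k)\Vert S - \Sigma_* \Vert = o_p(1)$.

\appendix

\section{Technical details}\label{app:techn}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
  Put $m = r + 2k$, $\delta = c\Vert S - \Sigma_* \Vert$, and $I = I_{r + p}$.
  Since $c \geq 1$, the assumption $\rho_n \leq 1$ gives $m\delta \leq 1/80$.

  \emph{The point of comparison.} The eigenvalues of
  $R = \Sigma_*^{-1/2} S \Sigma_*^{-1/2}$ lie in $[1 - \delta, 1 + \delta]$, and so
  does their average $t$. Thus $E = R/t - I$ satisfies
  \[
    \tr(E) = 0, \qquad \Vert E \Vert \leq 2\delta/(1 - \delta) \leq 4\delta.
  \]
  The point $\theta_0 = (\beta_*, \Omega_*/t, t\tau_*, t\Psi_*)$ is in $\Theta$ and
  has $\Sigma(\theta_0) = t\Sigma_*$. Every minimizer, over either set, belongs to
  $A = \{\theta \in \Theta_1 : G_n(\theta) \leq G_n(\theta_0)\}$.

  \emph{The inequality.} Fix $\theta \in A$ and let
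  $M = t\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}$ and $x = \Vert M - I \Vert$. By
  \eqref{eq:Gn},
  \begin{equation}\label{eq:basic}
    0 \geq G_n(\theta) - G_n(\theta_0)
    = \sum_{j = 1}^{r + p}\{\lambda_j(M) - 1 - \log \lambda_j(M)\} + \tr(ME).
  \end{equation}
  For $0 < \lambda \leq 1 + x$ we have $\lambda - 1 - \log\lambda =
  \int_1^\lambda (u - 1)u^{-1}\,\mathrm{d}u \geq (\lambda - 1)^2/\{2(1 + x)\}$, so
  the sum is at least $x^2/\{2(1 + x)\}$.

  To bound the trace, let $v \in \R{p}$ be orthogonal to the columns of
  $[\beta, \Psi]$ and $[\beta_*, \Psi_*]$, which imposes at most $2k$ linear
  constraints. Then $z = [0^\tsp, v^\tsp]^\tsp$ satisfies $\Sigma z = \tau z$ and
  $\Sigma_* z = \tau_* z$, and hence $Mz = (t\tau_*/\tau)z$. So $M$ has an
  eigenvalue $a$ with $\rank(M - aI) \leq m$; if $p \leq 2k$, any eigenvalue will
  do. Using $\tr(E) = 0$ and $\Vert M - aI \Vert \leq 2x$,
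  \[
    \vert \tr(ME) \vert = \vert \tr\{(M - aI)E\} \vert
    \leq m \Vert M - aI \Vert \Vert E \Vert \leq 8m\delta x.
  \]
  Now \eqref{eq:basic} gives $x/(1 + x) \leq 16m\delta \leq 1/5$. Therefore
  $x \leq 1/4$, and then $x \leq 20m\delta$.

  \emph{Returning to $\theta$.} We have
  \[
    \Vert \Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2} - I \Vert
    = \Vert M^{-1}(tI - M) \Vert \leq \tfrac{4}{3}(\delta + x)
    \leq 28m\delta \leq \tfrac{1}{2}.
  \]
  Hence the eigenvalues of $\Sigma$ lie in $[1/(2c), 2c]$, and
  $\Delta = \Vert \Sigma - \Sigma_* \Vert \leq 28cm\delta$. The parameters are
  recovered from blocks of $\Sigma$ and $\Sigma^{-1}$ by
  \begin{equation}\label{eq:inverse}
    \beta = \Sigma_X^{-1}\Sigma_{XY}, \quad \Omega = (\Sigma^{-1})_{YY}, \quad
    \tau = \emin(\Sigma_X), \quad \Psi = \Sigma_X - \tau I_p,
  \end{equation}
  where the third identity uses $k < p$. Thus $\vert \tau - \tau_* \vert \leq
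  \Delta$ and $\Vert \Psi - \Psi_* \Vert \leq 2\Delta$. The identity
  $K^{-1} - L^{-1} = K^{-1}(L - K)L^{-1}$ gives
  $\Vert \Omega - \Omega_* \Vert \leq 2c^2\Delta$ and
  $\Vert \beta - \beta_* \Vert \leq (2c + 2c^3)\Delta$. In all,
  $\Vert \theta - \theta_* \Vert_M \leq 4c^3\Delta \leq \rho_n$ on $A$, which
  proves (a).

  \emph{Existence.} We have shown that $A$ is bounded, and by \eqref{eq:inverse}
  both $\tau$ and $\emin(\Omega)$ are at least $1/(2c)$ on it. Positive
  semi-definiteness and the bound $\rank([\beta, \Psi]) \leq k$ pass to limits, and
  $G_n$ is continuous, so $A$ is compact. It contains $\theta_0$, and (b) follows.
  If $\lambda_k(\Psi_*) > \rho_n$, a minimizer over $\Theta_1$ has
  $\lambda_k(\hat{\Psi}) > 0$ by (a) and Weyl's inequality. It then lies in
  $\Theta$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
  The matrix $\Sigma_*$ is the direct sum of $I_{p - 1}$ and a positive definite
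  $2 \times 2$ matrix with a positive definite limit, so (i) holds. Each entry of
  $S - \Sigma_*$ has mean zero and variance $O(1/n)$, uniformly. Its Frobenius norm
  and trace are thus $O_p(p/\sqrt{n})$, which gives (ii) and (iii).

  Suppose $\rho_n < 1$ and $\hat{\theta}$ minimizes $G_n$ over $\Theta$. By Theorem
  \ref{thm:cons}, $\hat{\beta} \neq 0$ and $u = \hat{\beta}/\Vert \hat{\beta} \Vert$
  satisfies $\Vert u - e_1 \Vert \leq 2\rho_n$. The constraints force
  $\hat{\Sigma}_X = \hat{a}uu^\tsp + \hat{\tau}(I_p - uu^\tsp)$ with
  $\hat{a} > \hat{\tau}$. Let $S_X = n^{-1}\sum_{i = 1}^n X_i X_i^\tsp$. Holding
  $\hat{\beta}$ and $\hat{\Omega}$ fixed, we see that $(\hat{a}, \hat{\tau})$
  minimizes
  \[
    \log a + u^\tsp S_X u/a + (p - 1)\log\tau + \{\tr(S_X) - u^\tsp S_X u\}/\tau
  \]
  over the open set $a > \tau > 0$. Hence $\hat{a} = u^\tsp S_X u$ and
  $\hat{\tau} = \{\tr(S_X) - \hat{a}\}/(p - 1)$, and $\hat{a} > \hat{\tau}$ says
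  $u^\tsp S_X u > \tr(S_X)/p$. Replacing the unit vector $u$ by $e_1$ gives
  \[
    \zeta_n = e_1^\tsp S_X e_1 - \tr(S_X)/p > -4\rho_n\Vert S_X - I_p \Vert.
  \]
  The right-hand side is $O_p(p^2/n) = o_p(n^{-1/2})$. But $\zeta_n$ is an average
  of $n$ independent and identically distributed variables with mean $O(1/n)$,
  variance $\sigma_n^2 \geq 1/2$, and uniformly bounded fourth moments. By
  Lyapunov's central limit theorem $\sqrt{n}\zeta_n/\sigma_n$ is asymptotically
  standard normal, so the probability of the displayed inequality tends to $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chart}]
  Choose an orthonormal basis of $\R{p}$ in which $\Psi_* = \diag(D, 0)$ with
  $D \in \R{k \times k}$ positive definite, and partition $\Psi$ and the rows of
  $\beta$ accordingly. Near $\theta_*$ the block $\Psi_{11}$ is positive definite,
  so $\rank(\Psi) \leq k$ exactly when its Schur complement vanishes. In that case
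  $\Psi$ is positive semi-definite, and its first $k$ columns span its column
  space. Thus, near $\theta_*$, membership in $\Theta$ is equivalent to
  \[
    \Psi_{22} = \Psi_{21}\Psi_{11}^{-1}\Psi_{21}^\tsp, \qquad
    \beta_2 = \Psi_{21}\Psi_{11}^{-1}\beta_1.
  \]
  This is the graph of a smooth function of the free coordinates
  $(\beta_1, \Omega, \tau, \Psi_{11}, \Psi_{21})$, and its tangent cone is the graph
  of the derivative. Since $\Psi_{21} = 0$ at $\theta_*$, differentiation gives
  $C_{22} = 0$ and $B_2 = C_{21}D^{-1}\beta_{*1}$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
  As a function of $\Sigma$, $\log\vert\Sigma\vert + \tr(\Sigma^{-1}\Sigma_*)$ has
  zero derivative at $\Sigma_*$, and its second derivative there in a symmetric
  direction $K$ is $\tr\{(\Sigma_*^{-1/2}K\Sigma_*^{-1/2})^2\}$, which is positive
  for $K \neq 0$. In particular $\nabla G(\theta_*) = 0$. Since
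  \begin{equation}\label{eq:linear}
    G_n(\theta) - G(\theta) = \tr\{\Sigma^{-1}(S - \Sigma_*)\},
  \end{equation}
  $\nabla G_n(\theta_*)$ is a fixed linear function of $S - \Sigma_*$, which proves
  (a).

  By \eqref{eq:inverse}, the map $(\beta, \Omega, \Sigma_X) \mapsto \Sigma$ has a
  smooth inverse. So $V$ is positive semi-definite with null space spanned by
  $v_0 = (0, 0, 1, -I_p)$. As $Q \neq 0$, we have $v_0 \notin T$, and
  $J^\tsp V J$ is invertible. Also $G_n$ is constant in the direction $v_0$, so
  $Hv_0 = 0$ and $VV^+H^{1/2} = H^{1/2}$. The normal equations give
  $\mathcal{P}_{T(V)}(u) = J(J^\tsp V J)^{-1}J^\tsp Vu$, and the equality in (b)
  follows.

  By Theorem \ref{thm:cons}, $\hat{\theta} \in \Theta$ exists with probability
  tending to one and $\hat{\theta} - \theta_* = O_p(n^{-1/2})$. Write the graph in
  Lemma \ref{lem:chart} as $\theta = \phi(\eta)$, where $\eta$ holds the free
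  coordinates of $\theta - \theta_*$, and take $J$ to be the Jacobian $\phi'(0)$.
  Then $\hat{\eta} = O_p(n^{-1/2})$, so
  $\hat{\theta} - \theta_* = J\hat{\eta} + O_p(n^{-1})$ and
  $\phi'(\hat{\eta}) = J + O_p(n^{-1/2})$. By \eqref{eq:linear},
  $\nabla^2 G_n = V + O_p(n^{-1/2})$ uniformly on the segment from $\theta_*$ to
  $\hat{\theta}$. With probability tending to one $\hat{\eta}$ is an interior
  minimizer of $G_n \circ \phi$, and then
  \[
    0 = \phi'(\hat{\eta})^\tsp \nabla G_n(\hat{\theta})
    = J^\tsp \nabla G_n(\theta_*) + J^\tsp V J\hat{\eta} + O_p(n^{-1}).
  \]
  Hence $\sqrt{n}(\hat{\theta} - \theta_*) = -J(J^\tsp V J)^{-1}J^\tsp
  \sqrt{n}\nabla G_n(\theta_*) + o_p(1)$. Part (b) follows from (a), because $-W$
  and $W$ have the same distribution.
\end{proof}

\end{document}
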